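# A short proof of the random limit theorem for the bootstrapped Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee and Lahiri proved that the residual bootstrap distribution of the Lasso estimator converges weakly to a random probability measure. We give a short, self-contained proof of their theorem. An exact finite sample identity expresses the estimator and its bootstrap version through the same nonrandom map. The theorem then follows from continuous mapping and an elementary coupling of the residuals with the errors. The third moment condition on the design turns out to be unnecessary.

*AMS Subject Classification:* Primary: 62J07; Secondary: 62G09, 62E20.

*Keywords and Phrases:* Continuous mapping; Coupling; Lasso; Random measure; Residual bootstrap.

## 1 Introduction

Suppose that we observe

$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with nonrandom $x_i\in\mathbb R^p$, an unknown $\beta\in\mathbb R^p$ and iid errors $\epsilon_i$. For a penalty level $\lambda_n\ge0$, the Lasso of (Tib96) estimates $\beta$ by

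$$\hat\beta_n=\operatorname*{argmin}_{b\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'b)^2+\lambda_n\|b\|_1. \tag{1.2}$$

Knight and Fu (KF00) found the limit law of $T_n=\sqrt n(\hat\beta_n-\beta)$ and argued heuristically that the residual bootstrap has a random limit. Chatterjee and Lahiri (CL10, Theorem 3.1) made this a theorem. Consistent modifications of the bootstrap were later developed in (CL11) and (DL19), and (CD24) treats generalized linear models.

The only proof of the theorem that we know of is the original one. It first establishes an almost sure rate for weighted sums of the errors, then an almost sure rate for the Lasso, then bounds on the second and third moments of the residuals, and then a conditional central limit theorem via the Berry–Esseen inequality. It next applies Skorohod's representation to the Knight–Fu theorem, analyzes the random bootstrap penalty according to the signs of $\hat\beta_n$, and finishes with an argmin theorem for random processes.

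Our proof needs none of these steps. We expand the bootstrap criterion around $\beta$ instead of $\hat\beta_n$. The penalty is then nonrandom and is the same as in the original problem. Consequently there is a single deterministic map $\phi_n$ such that

$$T_n=\phi_n(W_n),\qquad T_n^*=\phi_n(W_n^*+C_nT_n)-T_n. \tag{1.3}$$

Here $C_n=n^{-1}\sum_i x_ix_i'$, $W_n=n^{-1/2}\sum_i x_i\epsilon_i$, and stars mark bootstrap versions. It remains to show that $\phi_n$ converges, which is a compactness argument in $\mathbb R^p$, and that $W_n^*$ has nearly the law of $W_n$, which is a variance computation. The Knight–Fu limit is obtained along the way, and no moment of order higher than two appears.

The ingredients have precedents. The criterion that defines $\phi_n$ is that of (KF00); see (HWBK24) for general convex penalties. The coupling in Lemma 4.2 is the Mallows distance argument of (BF81) and (Fre81), which we prove in full. Bach (Bac09, Appendix F) writes the bootstrap responses as the true regression plus a noncentered noise in his study of support recovery. Reading off a random bootstrap limit from a deterministic local limit at a random point is an idea found in (Düm93) and (Ber97); see also (FS19) and (CG20). Our contribution is to combine these ideas through (1.3), which removes the need for any separate asymptotic analysis of the bootstrap criterion.

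Section 2 defines the bootstrap, Section 3 states the theorem and a corollary, and Section 4 contains the proofs.

## 2 Description of the bootstrap method

Let $e_i=y_i-x_i'\hat\beta_n$, and let $\bar e_n$ be the average of $e_1,\dots,e_n$. Given the data, draw $e_1^*,\dots,e_n^*$ independently from the empirical distribution of the $e_i-\bar e_n$. Let $\beta_n^*$ be the estimator (1.2) computed from the responses $y_i^*=x_i'\hat\beta_n+e_i^*$, and put

$$T_n^*=\sqrt n(\beta_n^*-\hat\beta_n),\qquad W_n^*=n^{-1/2}\sum_{i=1}^n x_ie_i^*.$$

We write $\hat G_n$ and $\hat Q_n$ for the conditional laws of $T_n^*$ and $W_n^*$, respectively, given the data.

These are random elements of the separable space $\mathbb M$ of probability measures on $\mathbb R^p$, with the topology of weak convergence. The choice of a metric for this topology does not affect the results. We use

$$\varrho(P,Q)=\sup\Big\{\Big|\int h\,dP-\int h\,dQ\Big| :\ |h|\le1,\ h\text{ is 1-Lipschitz}\Big\}.$$

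Writing $\mathcal L(X)$ for the law of $X$, we then have $\varrho(\mathcal L(X),\mathcal L(Y))^2\le \mathbf E\|X-Y\|^2$.

## 3 Main results

We work under the following conditions.

**(C.1)** $C_n\to C$, a positive definite matrix.

**(C.2)** $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$.

**(C.3)** The $\epsilon_i$ are iid with mean $0$ and variance $\sigma^2\in(0,\infty)$.

Label the coordinates so that $\beta_j\ne0$ exactly when $j\le p_0$, where $0\le p_0\le p$. Let $W\sim N(0,\sigma^2C)$, and for $t,u\in\mathbb R^p$ set

$$J(u)=\sum_{j\le p_0}u_j\operatorname{sgn}(\beta_j)+\sum_{j>p_0}|u_j|,$$

$$V_\infty(t;u)=u'Cu-2u'W+\lambda_0\,[J(u+t)-J(t)]. \tag{3.1}$$

This is the process of (CL10), in the form of their equation (3.3). It agrees with their equation (3.1) because, for real $a$ and $b\neq0$,

$$|a+b|-|b|=\operatorname{sgn}(b)\big[a-2(a+b)\mathbf 1\big(\operatorname{sgn}(b)(a+b)<0\big)\big].$$

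For nonrandom $t$, let $\mu_\infty(t,\cdot)$ be the law of $\operatorname{argmin}_uV_\infty(t;u)$. Let $T_\infty=\operatorname{argmin}_uV_\infty(0;u)$ and $G_\infty=\mathcal L(T_\infty)$.

**Theorem 3.1** (RANDOM LIMIT OF THE BOOTSTRAP). *Under (C.1)–(C.3), $T_n\xrightarrow{d}T_\infty$ and*

$$\hat G_n\xrightarrow{d}\mu_\infty(T_\infty,\cdot)\quad\text{in }(\mathbb M,\varrho).$$

This is Theorem 3.1 of (CL10) without their additional hypothesis $n^{-1}\sum_i\|x_i\|^3=O(1)$. That hypothesis does not follow from (C.1): take $p=1$, with $x_i=i^{2/5}$ when $i$ is a power of $2$ and $x_i=1$ otherwise.

Our proof gives a formula for $\mu_\infty$, displayed in (4.3), which makes it easy to verify when the limit is nondegenerate. We thus recover the dichotomy stated in (CL10).

**Corollary 3.2** (CONSISTENCY AND INCONSISTENCY). *Under (C.1)–(C.3), $\varrho(\hat G_n,G_\infty)\xrightarrow{p}0$ if and only if $p_0=p$ or $\lambda_0=0$.*

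## 4 Proofs

We use the continuous mapping theorem in the following textbook form (Kal02, Theorem 4.27).

**(CM)** *Let $g_n,g$ be measurable maps between two metric spaces such that $g_n(s_n)\to g(s)$ whenever $s_n\to s$. If $Z_n\xrightarrow{d}Z$, then $g_n(Z_n)\xrightarrow{d}g(Z)$.*

After discarding finitely many $n$, we may assume that all eigenvalues of the matrices $C_n$ and $C_\infty:=C$ are at least some $c>0$. Define the nonrandom functions

$$J_n(u)=\lambda_n\big(\|\beta+u/\sqrt n\|_1-\|\beta\|_1\big),\qquad J_\infty(u)=\lambda_0J(u),$$

and, for $n\le\infty$,

$$f_n(u,w)=u'C_nu-2u'w+J_n(u),\qquad \phi_n(w)=\operatorname*{argmin}_{u\in\mathbb R^p}f_n(u,w).$$

The minimizer exists and is unique because $f_n(\cdot,w)$ is strongly convex.

**Lemma 4.1.** *Under (C.1) and (C.2), $\phi_n(w_n)\to\phi_\infty(w)$ whenever $w_n\to w$. Moreover, each $\phi_n$, $n\le\infty$, is continuous.*

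*Proof of Lemma 4.1.* By (C.2) and the triangle inequality, $|J_n(u)|\le K\|u\|$ with $K$ independent of $n$. Put $u_n=\phi_n(w_n)$. The inequality $f_n(u_n,w_n)\le f_n(0,w_n)=0$ gives $c\|u_n\|\le2\|w_n\|+K$, so $(u_n)$ is bounded.

On any bounded set, $J_n=(\lambda_n/\sqrt n)J$ for all large $n$. Hence $f_n(\cdot,w_n)\to f_\infty(\cdot,w)$ uniformly on bounded sets. Passing to the limit in $f_n(u_n,w_n)\le f_n(v,w_n)$, for each $v$, shows that every limit point of $(u_n)$ minimizes $f_\infty(\cdot,w)$. Thus $u_n\to\phi_\infty(w)$. The same argument with the index of $f$ held fixed proves continuity. $\square$

**Lemma 4.2.** *Assume (C.1) and (C.3), and let $Q=N(0,\sigma^2C)$.*

*(a) $\mathcal L(W_n)\to Q$.*

*(b) If $T_n=O_p(1)$, then $\varrho(\hat Q_n,Q)\xrightarrow{p}0$.*

*Proof of Lemma 4.2.* (a) Since $\|x_n\|^2/n=\operatorname{tr}C_n-(1-1/n)\operatorname{tr}C_{n-1}\to0$, we have $m_n:=\max_{i\le n}\|x_i\|/\sqrt n\to0$. The covariance matrix of $W_n$ is $\sigma^2C_n\to\sigma^2C$, and its Lindeberg sum at level $\eta>0$ is at most

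$$\operatorname{tr}(C_n)\,\mathbf E\big[\epsilon_1^2\,\mathbf 1(m_n|\epsilon_1|>\eta)\big]\to0.$$

So Lindeberg's central limit theorem applies.

(b) Fix the data, and let $\pi$ be the permutation that sorts $\epsilon_1,\dots,\epsilon_n$ increasingly, with ties broken by index. Let $q$ be the quantile function of the error distribution, and for $s\in(0,1)$ put

$$q_n(s)=\epsilon_{\pi(\lceil ns\rceil)},\qquad r_n(s)=e_{\pi(\lceil ns\rceil)}-\bar e_n.$$

If $U_1,\dots,U_n$ are iid uniform on $(0,1)$, then $n^{-1/2}\sum_i x_ir_n(U_i)$ has law $\hat Q_n$ and $n^{-1/2}\sum_i x_iq(U_i)$ has law $\mathcal L(W_n)$. The differences $r_n(U_i)-q(U_i)$ are iid with mean zero. Therefore

$$\varrho\big(\hat Q_n,\mathcal L(W_n)\big)^2\le\operatorname{tr}(C_n)\int_0^1(r_n-q)^2. \tag{4.1}$$

By (a), it suffices to show that $\int(r_n-q_n)^2$ and $\int(q_n-q)^2$ tend to zero in probability.

For the first integral, $e_i-\bar e_n-\epsilon_i=-\bar\epsilon_n-n^{-1/2}(x_i-\bar x_n)'T_n$, where bars denote averages. Squaring and averaging over $i$ gives

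$$\int_0^1(r_n-q_n)^2\le\bar\epsilon_n^{\,2}+n^{-1}T_n'C_nT_n\xrightarrow{p}0.$$

For the second, note that $q_n$ is the empirical quantile function of the errors. Convergence of distribution functions implies convergence of quantile functions at the continuity points of the limit (vdV98, Lemma 21.2). So the Glivenko–Cantelli theorem and the strong law show that, with probability one,

$$q_n\to q\ \text{ a.e.},\qquad \int_0^1 q_n^2=\frac1n\sum_{i=1}^n\epsilon_i^2\to\sigma^2=\int_0^1q^2.$$

Fatou's lemma, applied to $2q_n^2+2q^2-(q_n-q)^2\ge0$, now gives $\int(q_n-q)^2\to0$ almost surely. $\square$

*Proof of Theorem 3.1.* For responses of the form $x_i'\beta+z_i$, the criterion in (1.2) at $b=\beta+u/\sqrt n$ equals $f_n(u,n^{-1/2}\sum_i x_iz_i)$ plus a term free of $u$. The original responses have $z_i=\epsilon_i$, and the bootstrap responses have $z_i=e_i^*+n^{-1/2}x_i'T_n$. Hence

$$T_n=\phi_n(W_n),\qquad T_n^*+T_n=\sqrt n(\beta_n^*-\beta)=\phi_n(W_n^*+C_nT_n), \tag{4.2}$$

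which is (1.3). Likewise, expanding the square shows that $V_\infty(t;u)$ equals $f_\infty(u+t,W+Ct)$ plus a term free of $u$. Hence

$$T_\infty=\phi_\infty(W),\qquad \mu_\infty(t,\cdot)=\mathcal L\big(\phi_\infty(W+Ct)-t\big). \tag{4.3}$$

For $n\le\infty$, $t\in\mathbb R^p$ and $P\in\mathbb M$, let $H_n(t,P)$ be the image of $P$ under the map $w\mapsto\phi_n(w+C_nt)-t$. Then (4.2) and (4.3) give

$$\hat G_n=H_n(T_n,\hat Q_n),\qquad \mu_\infty(t,\cdot)=H_\infty(t,Q).$$

Suppose that $(t_n,P_n)\to(t,P)$. By Lemma 4.1,

$$\phi_n(w_n+C_nt_n)-t_n\to\phi_\infty(w+Ct)-t\quad\text{whenever }w_n\to w,$$

so (CM) yields $H_n(t_n,P_n)\to H_\infty(t,P)$. With the index of $H$ held fixed, the same reasoning shows that each $H_n$, $n\le\infty$, is continuous. Thus the maps $H_n$ themselves satisfy the hypothesis of (CM).

By Lemma 4.1, Lemma 4.2(a) and (CM), $T_n=\phi_n(W_n)\xrightarrow{d}\phi_\infty(W)=T_\infty$. In particular Lemma 4.2(b) applies. Since $Q$ is nonrandom, Slutsky's lemma gives $(T_n,\hat Q_n)\xrightarrow{d}(T_\infty,Q)$ in $\mathbb R^p\times\mathbb M$. By (CM),

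$$\hat G_n=H_n(T_n,\hat Q_n)\xrightarrow{d}H_\infty(T_\infty,Q)=\mu_\infty(T_\infty,\cdot).\qquad\square$$

*Proof of Corollary 3.2.* By Theorem 3.1, $\varrho(\hat G_n,G_\infty)\xrightarrow{p}0$ exactly when $\mu_\infty(T_\infty,\cdot)=G_\infty$ almost surely. If $p_0=p$ or $\lambda_0=0$, this holds because (3.1) does not depend on $t$.

Now let $p_0<p$ and $\lambda_0>0$, and suppose that it holds. The optimality condition for $f_\infty$ gives

$$\phi_\infty(Cu+\lambda_0g/2)=u\quad\text{for every }u\text{ and every subgradient }g\text{ of }J\text{ at }u. \tag{4.4}$$

So the continuous map $\phi_\infty$ is onto, and $T_\infty=\phi_\infty(W)$ has support $\mathbb R^p$. Since $H_\infty$ is continuous, it follows that $\mu_\infty(t,\cdot)=G_\infty$ for every $t$.

In (4.4), take $u=(a,0)$ and $g=(\operatorname{sgn}\beta_1,\dots,\operatorname{sgn}\beta_{p_0},b)$, with $a\in\mathbb R^{p_0}$ and $b\in(-1,1)^{p-p_0}$. The affine map $(a,b)\mapsto Cu+\lambda_0g/2$ has a block triangular linear part. Its diagonal blocks are the leading $p_0\times p_0$ block of $C$ and $(\lambda_0/2)I$, and both are invertible. Hence the last coordinate of $\phi_\infty$ vanishes on a nonempty open set. By (4.3), the last marginal of $\mu_\infty(t,\cdot)$ has an atom at $-t_p$. The last marginal of $G_\infty$ therefore has an atom at every real number, which is impossible. $\square$
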